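# Learning Local Lindbladians from Their Steady States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that almost every local Lindbladian is determined, up to the unit of time, by its steady state. This holds at any coupling strength and on every sufficiently large connected interaction hypergraph of bounded degree. Moreover, marginals on a bounded number of sites suffice. We also prove that, if the coupling is below a constant threshold and the terms are slightly perturbed at random, then the Lindbladian can be learned in polynomial time from single-site measurements on polynomially many copies of the steady state. Both results also hold for classical Markov jump processes with multi-site updates.

## 1. INTRODUCTION

Learning a system from independent samples is well understood at thermal equilibrium, where the logarithm of the state is the Hamiltonian up to an affine map. However, a driven or dissipative system settles into a steady state for which there is no such formula. Bairey et al. (2020) asked whether this state still determines the local generator of the dynamics, and whether the generator can be recovered efficiently. They derived local linear equations for its coefficients and found numerically that, on random spin chains, the solution is unique up to scale. To our knowledge, neither uniqueness on general interaction graphs nor a polynomial sample bound has been proved.

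We prove both. Theorem 1 gives uniqueness for almost every generator, with no restriction on the coupling strength. Theorem 2 gives a polynomial sample bound under a Dobrushin-type condition and a small random perturbation, in the spirit of smoothed analysis (Spielman and Teng, 2004). Some genericity is unavoidable: depolarizing noise plus any Hamiltonian has the maximally mixed state as its steady state.

Earlier guarantees concern other kinds of data or models. Anshu et al. (2021), Haah et al. (2022) and Bakshi et al. (2024) learn Hamiltonians from Gibbs states. Stilck França et al. (2024) learn Lindbladians, but they prepare initial states and observe their evolution. For recovery from an eigenstate, Qi and Ranard (2019) show that one recoverable Hamiltonian implies that almost all on the same lattice are recoverable, and they find instances numerically. For classical jump processes, Dettmer et al. (2016) and Dettmer and Berg (2018) propose steady-state estimators and support them by expansions and simulations. Recke and Hansen (2026) prove generic identifiability on connected graphs for linear stochastic differential equations with non-Gaussian noise.

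Like Qi and Ranard and like Recke and Hansen, we reduce identifiability to finding one instance at which a matrix has the right rank. The difficulty is to find it without a formula for the steady state. We do so by attaching weakly coupled sites to a chain, one at a time. Tuning a new site to resonance exposes any chosen eigenvector of the generator. We show that attaching a site never enlarges the space of competing generators. If the space shrinks at neither end of the chain, then every competitor commutes with the true generator, and is therefore proportional to it.

Section 2 fixes the models and notation. Section 3 studies chains, Section 4 proves identifiability, and Section 5 proves the sample bound. Section 6 discusses the limitations.

## 2. PRELIMINARIES

Let $H$ be a connected hypergraph on a set $V$ of $n$ sites. Each edge has between $2$ and $k$ sites, and each site lies in at most $\Delta$ edges. Two sites are adjacent if they share an edge, and distances refer to this adjacency. The learner knows $H$.

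Fix $q\ge2$. Each site carries a $d$-dimensional complex space $W$ with a functional $\mathrm{tr}$, and $W_S$ denotes the tensor product over $S\subseteq V$. We treat two cases together.

- *Quantum.* $W$ is the space of $q\times q$ matrices, $d=q^2$, and $\mathrm{tr}$ is the trace. A generator on $S$ is a Lindbladian $x\mapsto-\mathrm i[h,x]+\sum_j(J_jxJ_j^*-\frac12\{J_j^*J_j,x\})$ on $W_S$, with $h$ Hermitian.
- *Classical.* $W=\mathbb C^q$, $d=q$, and $\mathrm{tr}$ sums the entries. A generator on $S$ is the rate matrix of a continuous-time Markov chain on the configurations of $S$, acting on distributions.

Operators act as the identity on the sites not mentioned. An operator $A$ is *conservative* if $\mathrm{tr}\circ A=0$. The generators on $S$ have non-empty interior in their real span, and their complex span consists of all conservative operators on $W_S$ (Gorini et al., 1976). Let $\mathcal A$ be the span of the conservative operators on the edges of $H$.

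The true generator lies in $\mathcal F=\sum_e\mathcal F_e\subseteq\mathcal A$, according to one of two models.

- **(M1)** $\mathcal F_e$ is the real span of all generators on $e$, in either case above.
- **(M2)** The system is quantum, $k=2$, and $\mathcal F_e$ is the real span of the Hamiltonian generators on $e$ and the single-site generators at its ends.

In Sections 3 and 4 we allow complex coefficients. A property holds *generically* if it holds outside a proper algebraic subset. It then holds for almost every generator in the model. We use two standard facts. First, a matrix that depends rationally on parameters has its maximal rank generically. Second, a constructible property that holds on a non-empty Euclidean open set holds generically.

If $0$ is a simple eigenvalue of a conservative $A$, then $A$ is invertible on $\ker\mathrm{tr}$. In that case there is a unique *steady vector* $\rho$ with $A\rho=0$ and $\mathrm{tr}\,\rho=1$, and it is rational in $A$.

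Fix a basis $w_0,\dots,w_{d-1}$ of $W$, where $w_0$ is a state and the other vectors are traceless and Hermitian (real, in the classical case). A *pattern* $s$ assigns one of $0,\dots,d-1$ to each site, and its support is the set where it is non-zero. Patterns index the product basis $w_s$ and the coordinates $\rho_s$.

Let $E_{ab}$ be the matrix unit that sends $w_b$ to $w_a$. For patterns $\alpha,\beta$, let $E_{\alpha\beta}$ act as $E_{\alpha_i\beta_i}$ at each $i\in\mathrm{supp}\,\alpha\cup\mathrm{supp}\,\beta$, and as the identity elsewhere. These operators are linearly independent, and they are conservative when $\alpha\ne0$. By counting dimensions on each edge, those with $\alpha\neq0$ and $\mathrm{supp}\,\alpha\cup\mathrm{supp}\,\beta$ inside an edge form a basis of $\mathcal A$. We write
$$A=\sum\theta_{\alpha\beta}E_{\alpha\beta},\qquad g_i=-\theta_{ss},$$
where $s$ is $1$ at site $i$ and $0$ elsewhere. We use $g_i$ to fix the unit of time.

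Given $U\subseteq V$, write $\rho=\sum_\tau\rho^\tau\otimes w_\tau$, where $\tau$ ranges over the patterns on $V\setminus U$. Let $M_U(\rho)$ be the matrix with one column for each basis element satisfying $\mathrm{supp}\,\alpha\subseteq U$, namely
$$\mathrm{tr}_{V\setminus U}(E_{\alpha\beta}\rho)=E_{\alpha\beta'}\rho^\tau. \tag{1}$$
Here $\beta'$ and $\tau$ are the restrictions of $\beta$ to $U$ and $V\setminus U$. Each entry is zero or a coordinate $\rho_s$ with $|\mathrm{supp}\,s|\le|U|+k$.

The remaining basis elements span $\{G\in\mathcal A:\mathrm{tr}_{V\setminus U}\circ G=0\}$. Hence $A\rho=0$ implies $M_U(\rho)\theta_U=0$, where $\theta_U$ lists the coefficients that index the columns. These are the equations of Bairey et al. (2020). It also follows that the nullity of $M_U(\rho)$ does not depend on the basis of $W$.

Finally, put
$$L=20d^4+10k+20+2\lceil\log_2\Delta\rceil .$$
We assume throughout that **$H$ has diameter at least $2L$**. For fixed $q,k,\Delta$, this excludes only finitely many hypergraphs. Each edge $e$ then has a path $p_0,\dots,p_L$ with $p_j$ at distance $j$ from $e$. The *window* $U(e)$ consists of the sites of $e$, ordered to end with $p_0$, followed by the *tail* $p_1,\dots,p_L$. Comparing distances to $e$ gives two properties.

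- **(W1)** Consecutive sites of the window are adjacent. Two sites of the tail are adjacent only if they are consecutive.
- **(W2)** The sites of the window adjacent to any given site of $V$ lie in an interval of at most $k+2$ sites.

## 3. CHAINS

In this section and the next, $w_0$ is the maximally mixed or uniform state. Let $T$ be a linearly ordered set of $m$ sites. Let $\mathcal C_T$ be the complex span of the conservative single-site operators and of the following operators on consecutive pairs: all commutators $[h,\cdot]$ in the quantum case, and all conservative operators in the classical case. Let $\mathcal C_T^0$ be the subspace that annihilates $w_0\otimes\dots\otimes w_0$, which we abbreviate to $w_0$.

A generic sum of diagonal single-site terms has simple spectrum. Hence so does a generic element $A$ of either space. We denote its steady vector by $v$, and an eigenvector with eigenvalue $\mu\ne0$ by $\varphi_\mu$. Note that $\mathrm{tr}\,\varphi_\mu=0$.

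Fix a non-zero conservative operator $C$ on $W$, of the form $[h,\cdot]$ in the quantum case. For a site $i$ and a pattern $\tau\ne0$ whose support avoids $i$, there is an operator $K_{i\tau}$ on $\{i\}\cup\mathrm{supp}\,\tau$ with
$$K_{i\tau}(x\otimes w_0)=Cx\otimes w_\tau .$$
Take a multiple of $[h\otimes w_\tau,\cdot]$ in the quantum case, and $C\otimes E_{\tau0}$ in the classical case.

Let $A'$ be a conservative operator on sites outside $T$, such that $A'w_0=0$ and $0$ is a simple eigenvalue of $A+A'$. Consider some patterns $\tau\neq0$ on those sites, each with a site $i(\tau)\in T$. Expanding in $t$ shows that the steady vector of $A+A'+t\sum_\tau K_{i(\tau)\tau}$ is
$$v\otimes w_0-t\,(A+A')^{-1}\sum_\tau C_{i(\tau)}v\otimes w_\tau+O(t^2). \tag{2}$$
If $A'w_\tau=\lambda_\tau w_\tau$, then the first-order term is $t\sum_\tau u_{i(\tau)}(\lambda_\tau)\otimes w_\tau$, where
$$u_i(\lambda)=-(A+\lambda)^{-1}C_iv .$$

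### 3.1. SPECTRUM

**Lemma 1.** *The polynomial $\chi(A,z)=\det(z-A|_{\ker\mathrm{tr}})$ is irreducible on $\mathcal C_T^0\times\mathbb C$ and on $\mathcal C_T\times\mathbb C$.*

*Proof.* Since $\chi$ is monic in $z$, it suffices to treat $\mathcal C_T^0$. We use the following observation. Take irreducible monic polynomials with disjoint sets of parameters, and form the polynomial whose roots are the sums of one root of each. Its zero set is the image of a product of irreducible varieties. So it is irreducible if these sums are generically distinct.

For one site, $\chi$ is the characteristic polynomial of a general matrix, which is irreducible. Thus, on sums of single-site operators, $\chi$ splits into distinct irreducible factors $\chi_S$, one for each non-empty $S\subseteq T$. The roots of $\chi_S$ are the sums of one non-zero eigenvalue from each site of $S$.

Next, let $m=2$. In the classical case, $A|_{\ker\mathrm{tr}}$ is again a general matrix. In the quantum case, restrict $\chi$ to $A=[h,\cdot]$, where $h$ is a general $d\times d$ matrix with eigenvalues $h_1,\dots,h_d$. The restriction has the factor $\prod_{a\ne b}(z-h_a+h_b)$, which is irreducible because the Galois group $S_d$ is doubly transitive. So $\chi$ has an irreducible factor of degree at least $d(d-1)$. This exceeds half the degree of $\chi$, so the factor is unique and is invariant under exchanging the two sites. On sums of single-site operators, it is therefore a symmetric product of some of $\chi_{\{1\}},\chi_{\{2\}},\chi_{\{1,2\}}$. Their degrees are $d-1$, $d-1$ and $(d-1)^2$. As $d\ge4$, all three must occur, and $\chi$ is irreducible.

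For general $m$, a factorization $\chi=\chi'\chi''$ divides the sets $S$ into two classes. Restrict to operators in which only one consecutive pair is coupled. By the case $m=2$ and the observation, two sets are in the same class if both meet that pair and they agree elsewhere. Such moves connect all non-empty sets, so one factor is constant. ∎

Consequently, the pairs $(A,\mu)$, where $A$ has simple spectrum and $\mu\neq0$ is an eigenvalue, form an irreducible variety. The steady vector and the spectral projector of $\mu$ are regular functions on it. So, if a polynomial in them is non-zero at one pair, then it is non-zero for generic $A$ and *every* $\mu\ne0$. Indeed, the exceptional pairs form a set of smaller dimension than the space of operators.

**Lemma 2.** *For generic $A\in\mathcal C_T$ and every site $i$, the vector $C_iv$ has a non-zero coefficient on every $\varphi_\mu$. For generic $A\in\mathcal C_T^0$, so does every $w_\tau$ with $\tau\ne0$.*

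*Proof.* A non-zero traceless vector has a non-zero coefficient on some $\varphi_\mu$. By the preceding paragraph, this proves the second claim. For the first, we only need one $A$ with simple spectrum and $C_iv\ne0$. Take a sum of single-site operators whose steady vector at site $i$ is not in $\ker C$. ∎

It follows that, for generic $A\in\mathcal C_T$ and every non-zero eigenvalue $\mu$,
$$\lim_{\lambda\to-\mu}(\lambda+\mu)\,u_i(\lambda)\ \text{ is a non-zero multiple of }\varphi_\mu. \tag{3}$$

### 3.2. FREE VECTORS

Let $R\subseteq T$. Vectors $x_j\in W_T$ are *jointly $R$-free* if $\sum_jO_jx_j=0$, with $O_j\in\mathrm{End}(W_R)$, implies that all $O_j=0$. A vector $x$ is *$R$-free modulo* a subspace $\mathcal M$ if $Ox\in\mathcal M$, with $O\in\mathrm{End}(W_R)$, implies $O=0$. Both are full-rank conditions.

**Lemma 3.** *If $T$ consists of two intervals $R$ and $Q$ of equal size, then $v$ is $R$-free for generic $A\in\mathcal C_T$.*

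*Proof.* Take generic operators in $\mathcal C_R$ and $\mathcal C_Q^0$. Couple them by $tK_{i\tau}$, where $i$ and the one-site support of $\tau$ are the two sites at the junction. Write the steady vector (2) as a square matrix in the two eigenbases. Its entry at the two steady vectors is $1$, and the rest of that row and column is $O(t^2)$. The other entries are
$$-t\,\frac{a_\mu b_\nu}{\mu+\nu}+O(t^2),$$
where $\mu$ and $\nu$ range over the non-zero eigenvalues of the two operators. All $a_\mu$ and $b_\nu$ are non-zero by Lemma 2. A Cauchy matrix with distinct nodes is invertible. So the whole matrix is invertible for small $t\ne0$, which means that the steady vector is $R$-free. ∎

**Lemma 4.** *The following hold for generic $A\in\mathcal C_T$.*

*(a) Let $R$ be an interval of $r\le m/3$ sites. Then $v$ is $R$-free. For every site $i$ and every subspace $\mathcal M$ with $\dim\mathcal M\le d^{m-2r}-2$, the vector $u_i(\lambda)$ is $R$-free modulo $\mathcal M$ for all but finitely many $\lambda$.*

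*(b) Let $m\ge5$ and let $R$ consist of the two ends of $T$. Then $v$ and $\varphi_\mu$ are jointly $R$-free for every $\mu\ne0$.*

*Proof.* (a) Choose an interval $Q$ of $r$ sites next to $R$. Put a generic element of $\mathcal C_{R\cup Q}$, with steady vector $v'$, on $R\cup Q$. Put generic diagonal single-site terms elsewhere. The sum has simple spectrum, and its $d^{m-2r}$ eigenvectors $v'\otimes w_s$ are jointly $R$-free by Lemma 3. This persists under small perturbations. Hence, for generic $A$, the vector $v$ and some $d^{m-2r}-1$ of the vectors $\varphi_\mu$ are jointly $R$-free.

One of these $\varphi_\mu$ is $R$-free modulo $\mathcal M$. Otherwise, $\mathcal M$ would contain $d^{m-2r}-1$ vectors $O_\mu\varphi_\mu$ with $O_\mu\ne0$, and these are linearly independent. By (3), $u_i(\lambda)$ is $R$-free modulo $\mathcal M$ for $\lambda$ near $-\mu$. Since it is rational in $\lambda$, there are only finitely many exceptions.

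(b) Put generic two-site operators on the first two and the last two sites, with steady vectors $v'$ and $v''$. Put generic diagonal terms in between. By Lemma 3, the eigenvectors $v'\otimes w_0\otimes v''$ and $v'\otimes w_s\otimes v''$ are jointly $R$-free for $s\ne0$. This gives one pair $(A,\mu)$, which suffices by Lemma 1. ∎

### 3.3. COMMUTING OPERATORS

The next proof starts from the longest terms of a commutator, as is usual in non-integrability proofs (Shiraishi, 2019).

**Lemma 5.** *Let $m\ge4$ and let $A\in\mathcal C_T$ be generic. If a sum $G$ of conservative operators on consecutive pairs commutes with $A$, then $G$ is a multiple of $A$.*

*Proof.* This is a rank condition, so it suffices to exhibit one $A\neq0$. Let $\mathfrak s$ be the space of operators on $W$ with zero matrix trace. In the quantum case, left and right multiplication identify $\mathrm{End}(W)$ with a tensor product of two matrix algebras, and
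$$\mathfrak s=\mathfrak g_1\oplus\mathfrak g_2\oplus\mathfrak m,\qquad \mathfrak g_1=\mathfrak{sl}_q\otimes I,\quad \mathfrak g_2=I\otimes\mathfrak{sl}_q,\quad \mathfrak m=\mathfrak{sl}_q\otimes\mathfrak{sl}_q .$$
In the classical case, put $\mathfrak g_1=\mathfrak s$ and $\mathfrak g_2=\mathfrak m=0$. Let $\mathfrak g=\mathfrak g_1\oplus\mathfrak g_2$. No non-zero element of $\mathfrak s$ commutes with all of $\mathfrak g$. Moreover, $[\mathfrak g,\mathfrak m]\subseteq\mathfrak m$, and no non-zero element of $\mathfrak m$ commutes with all of $\mathfrak g_1$ or with all of $\mathfrak g_2$.

Let $P$ exchange the two factors of $\mathbb C^q\otimes\mathbb C^q$. Couple each consecutive pair by $[P,\cdot]$ in the quantum case and by $P-I$ in the classical case. Up to an additive scalar, this coupling is $Z=Z_1-Z_2$, where $Z_\nu\in\mathfrak g_\nu\otimes\mathfrak g_\nu$ is the copy of $P-I/q$, and $Z_2=0$ classically. Thus $Z=\sum_ja_j\otimes a_j$ for some basis $(a_j)$ of $\mathfrak g$.

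To obtain $A$, add the single-site terms $B_1=\sum_aaE_{aa}$ and $B_2=\sum_{a\ge1}E_{a0}$ at sites $1$ and $2$. Only scalars commute with both matrices. In the quantum case, also add a conservative $B_3$ with non-zero component in $\mathfrak m$, which exists because $d^2-d>2d-1$. All other $B_i$ are zero.

Write $G$ as a scalar plus $\sum_iY_i+\sum_iX_i$, with $Y_i\in\mathfrak s$ at site $i$ and $X_i\in\mathfrak s\otimes\mathfrak s$ at sites $i,i+1$. The three-site components of $[G,A]=0$ are
$$[X_i\otimes I,\ I\otimes Z]=[Z\otimes I,\ I\otimes X_{i+1}].$$
Projecting the first or the last factor on $\mathfrak m$ gives $X_i=\sum a_j\otimes\xi(a_j)$ and $X_{i+1}=\sum\zeta(a_j)\otimes a_j$, for linear maps $\xi,\zeta:\mathfrak g\to\mathfrak s$. The equation becomes
$$[\xi(a),b]=[a,\zeta(b)]\qquad(a,b\in\mathfrak g).$$

Since $m\ge4$, one of $X_i,X_{i+1}$ has a neighboring pair on both sides, and so lies in $\mathfrak g\otimes\mathfrak g$. Hence one of $\xi,\zeta$ takes values in $\mathfrak g$, and by the equation so does the other. If $a$ and $b$ lie in different summands $\mathfrak g_\nu$, then so do the two sides of the equation, and both vanish. Therefore $\xi$ and $\zeta$ preserve each summand.

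Now work in one summand $\mathfrak{sl}_q$. Multiply the equation by a matrix $x$ that commutes with $a$, and take traces. This gives $[x,\xi(a)]=0$, so $\xi(a)$ is a polynomial in $a$. In particular, every nilpotent $a$ of rank one is an eigenvector of $\xi$. These matrices form a connected set that spans $\mathfrak{sl}_q$. So $\xi$ is a scalar on the summand, and $\zeta$ is the same scalar. After subtracting a multiple of $A$ from $G$, we have $X_i=cZ_1$ for all $i$, with $c=0$ in the classical case.

The two-site components are now
$$c\,[Z_1,B_i+B_{i+1}]+[Y_i+Y_{i+1},Z]=0 .$$
In the quantum case, projecting on $\mathfrak m\otimes\mathfrak g_2$ and $\mathfrak g_2\otimes\mathfrak m$ gives $Y_i,Y_{i+1}\in\mathfrak g$. Projecting on $\mathfrak m\otimes\mathfrak g_1$ at $i=3$ then gives $c=0$. In both cases, what remains says that $Y_i\otimes I+I\otimes Y_{i+1}$ commutes with $P$ in each summand. So all the $Y_i$ are the same matrix $Y$. The one-site components give $[Y,B_1]=[Y,B_2]=0$, whence $Y=0$. Finally, a conservative scalar is zero. ∎

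## 4. IDENTIFIABILITY

Fix a window $U$. For an interval $T\subseteq U$, let $\mathcal A_T$ be the span of the basis elements of $\mathcal A$ that act within $T$. By (W1), $\mathcal C_T$ lies in $\mathcal A_T$ and in the complex span of $\mathcal F$. Define
$$\kappa(T)=\dim\{G\in\mathcal A_T:Gv=0\},$$
where $v$ is the steady vector of a generic $A\in\mathcal C_T$. Clearly $\kappa(T)\ge1$.

For $m\ge L$ and $r\le k+2$, our choice of $L$ gives $m\ge3r$ and $m\Delta\le2^{m-5k-10}$. Hence
$$m\Delta\,d^{3k+5}\le d^{m-2r}-2. \tag{4}$$

We first treat the window as an isolated system.

**Lemma 6.** *$\kappa(U)=1$.*

*Proof.* Let $T\subseteq U$ be an interval of $m$ sites, let $i$ be one of its ends, and let $j\in U$ be the next site beyond $i$. Consider two situations.

1. $T\cup\{j\}$ lies in the tail and $m\ge11$. Put $R=\{i\}$.
2. $T$ contains the tail. Let $R\subseteq T$ be an interval of at most $k+2$ sites that contains the neighbors of $j$ in $T$, as given by (W2).

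We first show that $\kappa(T\cup\{j\})\le\kappa(T)$ in both situations. Fix a generic $A\in\mathcal C_T$ and put $x_0=v$. For $a=1,\dots,d-1$ in turn, choose $\lambda_a$ outside the spectrum of $-A$ so that $x_a=u_i(\lambda_a)$ is $R$-free modulo
$$\sum_{b<a}\big(\mathcal A_T+\mathrm{End}(W_R)\big)x_b .$$
In situation 1, this space has dimension at most $(m-1)d^5\le d^{m-2}-2$. In situation 2, its dimension is at most $d(m\Delta d^{2k}+d^{2k+4})$, so (4) applies. By Lemma 4(a), only finitely many values are excluded at each step.

Attach $j$ through $\sum_{a\ge1}\lambda_aE_{aa}$ and the couplings $tK_{i\tau}$ for the non-zero patterns $\tau$ on $j$. By (2), the new steady vector is
$$(x_0+O(t))\otimes w_0+t\sum_{a\ge1}(x_a+O(t))\otimes w_a .$$
An element of $\mathcal A_{T\cup\{j\}}$ has the form $G\otimes I+\sum_{(a,b)\ne(0,0)}G_{ab}\otimes E_{ab}$. Here $G\in\mathcal A_T$, and the $G_{ab}$ range independently over subspaces of $\mathrm{End}(W_R)$.

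Write the equations saying that this element annihilates the steady vector. Replace $G_{0b}$ by $G_{0b}/t$ and $G_{a0}$ by $tG_{a0}$, and divide the components with $a\ge1$ by $t$. As $t\to0$, the system tends to
$$Gv+\sum_{b\ge1}G_{0b}x_b=0,\qquad Gx_a+\sum_{b\ge0}G_{ab}x_b=0\quad(a\ge1). \tag{5}$$
Nullity cannot drop in a limit, so the solution space of (5) has dimension at least $\kappa(T\cup\{j\})$.

By the choice of the $x_b$, the first equation forces all $G_{0b}=0$, and so $Gv=0$. If $G=0$, then the other equations force all $G_{ab}=0$, because $v$ is also $R$-free. Thus the solutions of (5) inject into $\{G\in\mathcal A_T:Gv=0\}$. This proves the inequality.

Now suppose that equality holds in situation 1. Then every $G\in\mathcal A_T$ with $Gv=0$ extends to a solution of (5). The equation with $a=1$ forces $G_{1b}=0$ for $b\ge2$. Therefore
$$Gu_i(\lambda)\in\mathrm{End}(W_i)\,v+\mathrm{End}(W_i)\,u_i(\lambda)$$
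for all but finitely many $\lambda$. Pass to the limit (3). By Lemma 4(b), the space on the right keeps dimension $2d^2$ in the limit. Hence
$$G\varphi_\mu\in\mathrm{End}(W_i)\,v+\mathrm{End}(W_i)\,\varphi_\mu\qquad\text{for every }\mu\ne0 .$$

Suppose that equality holds at both ends of $T$. Then $G\varphi_\mu$ has two such representations, one at each end. By Lemma 4(b), their operator coefficients agree. As they act on different sites, they are scalars. So $G\varphi_\mu$ is a linear combination of $v$ and $\varphi_\mu$, and applying $\mathrm{tr}$ shows that $v$ does not occur. Thus $G$ is diagonal in the eigenbasis of $A$. By (W1) and Lemma 5, $G$ is a multiple of $A$, and so $\kappa(T)=1$.

To conclude, start with the middle $11$ sites of the tail, for which $\kappa\le10d^4$. While $\kappa>1$, adding a site at one of the two ends decreases it. The tail has at least $10d^4$ further sites on each side, so we reach $\kappa=1$ inside it. Adding the rest of the tail, and then the rest of $U$, does not increase $\kappa$. ∎

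We now include the terms that cross the boundary of the window. Let $H_U$ consist of the edges that meet $U$, and let $\Omega$ be their union.

**Lemma 7.** *For a generic operator in the model on $H_U$, with steady vector $\rho$, the matrix $M_U(\rho)$ has nullity one.*

*Proof.* Let $m=|U|$. Consider the non-zero patterns $\tau$ on $\Omega\setminus U$ whose support lies in an edge of $H_U$. There are at most $m\Delta d^k$ of them. For each, choose $i(\tau)\in U$ in such an edge. By (1) and (W2), a kernel vector of $M_U(\rho)$ is a relation
$$G\rho^0+\sum_\tau G_\tau\rho^\tau=0,\qquad G\in\mathcal A_U,\quad G_\tau\in\mathrm{End}(W_{R_\tau}),$$
where each $R_\tau$ is a fixed interval of at most $k+2$ sites.

Take a generic $A\in\mathcal C_U$, and put $A'=\sum_\tau b_\tau E_{\tau\tau}$ on $\Omega\setminus U$. The operator $A'$ is diagonal. Its entries $\lambda_\tau$ at our patterns are a unitriangular linear function of the $b_\tau$, so they can be chosen freely. Its entry at any non-zero pattern is a non-zero linear form in the $b_\tau$. So $0$ is a simple eigenvalue of $A+A'$ for generic $(\lambda_\tau)$.

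The operator $A+A'+t\sum_\tau K_{i(\tau)\tau}$ belongs to the model. For (M2), this is because each $\tau$ is supported on one site. By (2), after rescaling the $G_\tau$ by $t$, the relation tends to
$$Gv+\sum_\tau G_\tau\,u_{i(\tau)}(\lambda_\tau)=0 .$$

Choose the $\lambda_\tau$ in turn, so that $u_{i(\tau)}(\lambda_\tau)$ is $R_\tau$-free modulo the sum of $\mathcal A_Uv$ and the earlier spaces $\mathrm{End}(W_{R_{\tau'}})u_{i(\tau')}(\lambda_{\tau'})$. That sum has dimension at most $m\Delta(d^{2k}+d^{3k+4})$, so Lemma 4(a) applies by (4). These full-rank conditions then hold for generic $(\lambda_\tau)$. They force all $G_\tau=0$, and Lemma 6 makes $G$ a multiple of $A$.

So the nullity is at most one for small $t\ne0$, and hence generically. It is at least one, because $\theta_U$ is in the kernel. ∎

**Theorem 1.** *Consider (M1) or (M2) on a connected hypergraph of diameter at least $2L$. Almost every generator $A\in\mathcal F$ has a unique steady state $\rho$, and*
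$$\{G\in\mathcal A:G\rho=0\}=\mathbb C A .$$
*Moreover, $A$ is determined up to scale by the marginals of $\rho$ on sets of at most $L+2k$ sites.*

*Proof.* The matrix $M_U(\rho)$ depends only on the marginal on $\Omega$. Extend an operator given by Lemma 7 to $V$ by generic single-site terms. This shows that, for generic $A\in\mathcal F$, all the matrices $M_{U(e)}(\rho)$ have nullity one. Generically, all the $g_i$ are also non-zero.

Suppose that the coefficients of $G\in\mathcal A$ satisfy the equations of all windows, as they do if $G\rho=0$. On the window of $e$, they equal $c_e\theta_{U(e)}$ for some scalar $c_e$. If two edges share a site $i$, then comparing the coefficient $g_i$ shows that their scalars agree. Since $H$ is connected, $G$ is a multiple of $A$. The equations only involve marginals on at most $L+2k$ sites. ∎

Note that, in (M2), the competitor $G$ may have arbitrary two-site dissipation. Note also that connectedness is necessary, because different components can be rescaled independently.

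## 5. SAMPLE COMPLEXITY

We return to an arbitrary basis, so $w_0$ may be any state. Let $A_0=\sum_i(E_{00}-I)_i$, which resets each site to $w_0$ at unit rate. Let $\|B\|$ be the largest absolute row sum of $B$ in the product basis.

For $\eta,\sigma\in(0,1)$, a random generator
$$A=A_0+\sum_eB_e,\qquad B_e\in\mathcal F_e,$$
is *$(\eta,\sigma)$-smoothed* if the $B_e$ are independent, each has Lebesgue density at most $1/\sigma$ on $\mathcal F_e$, and almost surely
$$\sum_{e\ni i}\|B_e\|\le1-\eta\qquad\text{for every site }i. \tag{6}$$

For instance, let an adversary choose generators in the spaces $\mathcal F_e$ that satisfy (6) with $2\eta$ in place of $\eta$. Add to each an independent generator, drawn uniformly from those in $\mathcal F_e$ of norm at most $\varrho\le\eta/\Delta$. Then $1/\sigma$ is polynomial in $1/\varrho$.

In this section, the constants $c>0$ and $\Gamma$, and those in $O(\cdot)$, depend only on $q,k,\Delta,\eta$ and the basis. They may change from line to line.

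Table 1 gives the estimator, which is that of Bairey et al. (2020) applied to our windows. We measure each site with a fixed informationally complete measurement, or simply observe it in the classical case. There are then bounded functions $y_0=1,y_1,\dots,y_{d-1}$ of a single-site outcome such that the product $\prod_iy_{s_i}$ has expectation $\rho_s$.

**Table 1.** Algorithm for learning a generator.

| | **Input:** $H$ and $N$ copies of the steady state. **Output:** Estimates of $\theta_{\alpha\beta}/g_1$. |
|---|---|
| 1 | Measure every site of every copy. |
| 2 | For each edge $e$, estimate the entries of $M_{U(e)}(\rho)$ by empirical means. |
| 3 | For each $e$, find a unit vector that minimizes the norm of its image under the estimated matrix. |
| 4 | Read from it the ratios $\theta_{\alpha\beta}/g_i$, for $i\in e$ and the basis elements on $e$. |
| 5 | Multiply the estimated ratios $g_j/g_i$ along a spanning tree rooted at site $1$, and rescale. |

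The algorithm takes $O(nN)$ arithmetic operations and $O(n)$ singular value decompositions of bounded size. Its analysis needs a standard Cartan-type estimate, whose proof we include.

**Lemma 8.** *Let $\mathcal K\subseteq\mathbb R^p$ be convex with diameter at most $b$. Let $f$ be analytic with $|f|\le1$ on the complex $r$-neighborhood of $\mathcal K$, and let $|f(x^*)|\ge a>0$ for some $x^*\in\mathcal K$. Then $\{x\in\mathcal K:|f(x)|\le t\}$ has volume at most $\gamma t^{1/\nu}$, where $\gamma$ and $\nu$ depend only on $p,b,r,a$.*

*Proof.* For $x\in\mathcal K$, the function $z\mapsto f(x^*+z(x-x^*))$ is analytic on the $(r/b)$-neighborhood of $[0,1]$. Map this neighborhood conformally onto the unit disc, fixing $0$. The map is bi-Lipschitz on $[0,1]$ and sends it into a disc of some radius $r_1<1$. Fix $r_2\in(r_1,1)$.

Jensen's formula bounds the number of zeros in the disc of radius $r_2$ by some $\nu\ge1$. Divide by their Blaschke product for that disc. The quotient has no zeros there, has modulus at most $1$, and has modulus at least $a$ at $0$. By Harnack's inequality, it is bounded below on the disc of radius $r_1$.

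Hence, for small $t$, the points of $[0,1]$ where the modulus is at most $t$ are covered by $\nu$ intervals, each of length at most a constant times $t^{1/\nu}$. Integrating in polar coordinates around $x^*$ proves the claim. ∎

**Lemma 9.** *Let $A$ be $(\eta,\sigma)$-smoothed. Then it has a unique steady state $\rho$. If $U$ is a window, $M_U(\rho)$ has $p$ columns, and $s_U$ is its $(p-1)$-th largest singular value, then*
$$\Pr(s_U\le t)\le\Gamma\sigma^{-\Gamma}t^{\,c}.$$

*Proof.* First allow complex terms with $\sum_{e\ni i}\|B_e\|<1$ for all $i$. Let $s\neq0$ be a pattern with support of size $|s|$. In row $s$, the diagonal matrix $A_0$ has the entry $-|s|$. Since $B_e$ is conservative, it contributes to row $s$ only if $e$ meets the support of $s$. So, for $x\ne0$ with $Ax=0$,
$$|s|\,|x_s|<|s|\,\|x\|_\infty\qquad\text{for all }s\ne0 .$$
Thus $x$ attains its largest modulus only at the pattern $0$. It follows that $A$ is invertible on $\ker\mathrm{tr}$, that the steady vector is analytic in the $B_e$, and that $|\rho_s|\le1$.

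Now consider the isolated system on $H_U$. By Lemma 7, some minor $f$ of $M_U$ of order $p-1$ is a non-zero rational function of its terms $B_e$. Hence $f\ne0$ at some real choice of these terms with all $\|B_e\|\le\eta/(2\Delta)$. There are finitely many pairs $(H_U,U)$ up to isomorphism, so we may take $|f|\ge c$ at this choice.

Return to the whole system, and condition on the terms whose edges avoid $\Omega$. The remaining terms form a vector $x$ of bounded dimension, with density at most $\sigma^{-\Gamma}$. Let $\mathcal K$ be the bounded convex set of real $x$ for which (6) holds with $\eta/2$ in place of $\eta$. It contains the random $x$ almost surely.

Let $x^*$ equal the choice above on the edges of $H_U$, and zero on the other edges that meet $\Omega$. Then $x^*\in\mathcal K$. At $x^*$, the set $\Omega$ is decoupled from the other sites. So the same minor of the whole system satisfies $|f(x^*)|\ge c$, whatever the conditioned terms are.

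By the first paragraph, $f$ is analytic and bounded by a constant on a complex neighborhood of $\mathcal K$ of constant radius. Lemma 8 gives $\Pr(|f|\le t)\le\Gamma\sigma^{-\Gamma}t^c$. Finally, $|f|$ is at most the product of the $p-1$ largest singular values, each of which is bounded by a constant. Hence $s_U\ge c|f|$. ∎

**Theorem 2.** *Consider (M1) or (M2) on a connected hypergraph of diameter at least $2L$. Let $A$ be $(\eta,\sigma)$-smoothed and let $\varepsilon,\delta\in(0,1)$. If*
$$N\ge\Gamma\Big(\frac n{\sigma\delta}\Big)^{\Gamma}\varepsilon^{-2},$$
*then, with probability at least $1-\delta$ over $A$ and the measurements, the algorithm in Table 1 estimates every $\theta_{\alpha\beta}/g_1$ within $\varepsilon$. For the ratios in line 4 of any one edge, $N\ge\Gamma(\sigma\delta)^{-\Gamma}\varepsilon^{-2}$ suffices, independently of $n$.*

*Proof.* There are at most $\Delta n$ edges. By Lemma 9, with probability at least $1-\delta/2$, every window has $s_U\ge s_*:=c(\sigma\delta/n)^\Gamma$.

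Let $\xi>0$, and let $\widehat M_U$ be the matrix estimated in line 2. By Hoeffding's inequality, $N\ge\Gamma\xi^{-2}\log(2n/\delta)$ copies ensure that, with probability at least $1-\delta/2$, all the errors $\widehat M_U-M_U$ have spectral norm at most $\xi$.

Since $M_U\theta_U=0$, the minimizer $\hat\theta$ in line 3 satisfies $\|\widehat M_U\hat\theta\|_2\le\xi$, and so $\|M_U\hat\theta\|_2\le2\xi$. Its component orthogonal to $\theta_U$ therefore has norm at most $2\xi/s_*$.

The coefficients $\theta_{\alpha\beta}$ are bounded by a constant. Moreover, $-g_i$ is a diagonal entry of $A$ at a pattern supported on $i$, so $\eta\le g_i\le2$ by (6). Hence, once $\xi/s_*$ is below a constant, the ratios in line 4 have error $O(\xi/s_*)$. The ratios $g_j/g_i$ also have relative error of this order.

Line 5 multiplies at most $n$ of them, and the true product is at most $2/\eta$. Taking $\xi=c\,\varepsilon s_*/n$ proves the first claim. For the second, omit the union bound over the edges and line 5. ∎

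The same perturbation argument applies without (6). By the proof of Theorem 1, almost every fixed generator has all $s_U>0$ and all $g_i\ne0$. So the algorithm converges at rate $N^{-1/2}$ at any coupling strength, with a constant that depends on the generator.

## 6. DISCUSSION

We have shown that a single steady state generically determines a local Lindbladian or jump process up to the unit of time. Under (6) and a small random perturbation, it does so with polynomially many copies. No control over the system and no time-resolved data are needed.

The results have limits. The hypergraph is known, and genericity refers to (M1) or (M2), so families with additional symmetries are not covered. The polynomial bound requires (6), and we do not know whether it holds at strong coupling. The constants are large: $L$ exceeds $5000$ for qubits, and we have not computed the exponent $\Gamma$. For fixed $q$, our windows have size $O(k+\log\Delta)$, but the experiments of Bairey et al. (2020) suggest that a few sites are enough on chains.
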